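# Output feedback tracking with a multi-rotor UAV: A stability proof with one Lyapunov function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the output feedback stability theorem of Boss, Srivastava, and Khalil for a multi-rotor controlled through an extended high-gain observer (EHGO). We use their error model and their whole domain of operation. We assume bounded disturbances with bounded derivatives, a nonsingular control law, saturated estimates, and small observer and rotor time constants $\epsilon$ and $\tau_m$. A single Lyapunov function then satisfies a linear differential inequality from time zero. The tracking error converges exponentially to zero when the disturbance derivatives are absent, which is the case the original proof analyzes. Otherwise it converges exponentially to an $O(\epsilon+\tau_m)$ neighborhood of zero. An example shows that convergence to zero can fail in the second case.

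## I. Introduction

A multi-rotor that lands on a moving vehicle has to reconstruct its own velocities, the motion of the vehicle, and the disturbances from position and attitude measurements. Boss, Srivastava, and Khalil [1] do this with an EHGO and a feedback linearizing controller. Their main result, Theorem 3, asserts that for small $\epsilon$ the closed loop converges exponentially to the origin from the interior of a set $\Omega_q$.

The proof in [1] has several layers. It establishes invariance of $\Omega_q$, applies a cascade lemma three times, treats the peaking interval separately, and ends with a singular perturbation theorem. A sequel [2] adds experiments; we know it only from its abstract.

The surrounding theory is well developed. Saturation as a remedy for peaking goes back to [3]. Separation and performance recovery are proved in [4], [5] by following the solution through successive time intervals. Actuator dynamics are considered in [6] and, by hierarchical singular perturbations, in [7].

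The closest method to ours is that of Teel and Praly [8], [9], from whom we take the idea of putting the logarithm of the observer error in a Lyapunov function. They treat boundedness and local convergence separately, whereas one inequality gives both here. We also use two familiar devices: the gauge of a set as a Lyapunov function [10], and the maximum of the Lyapunov functions of subsystems [11].

The contributions of this note are as follows:

- We show that the gauge of $\Omega_q$ decays exponentially under state feedback. This replaces both the invariance argument and the cascade analysis.
- We add the fast errors to this gauge, each weighted by its own time constant, and obtain the output feedback theorem from one scalar inequality. No peaking interval or singular perturbation theorem is needed, and no other stability result is invoked.
- We show by example that the wording of [1, Theorem 3] needs a qualification.

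The qualification is the following. The proof in [1] works with a reduced loop, equation (41) there, in which $\tau_m$ is small and the disturbance derivatives $\varphi$ and the rotor lag are dropped. We prove exponential convergence for that loop (Corollary 1) and for the full loop when $\varphi\equiv0$ (Theorem 1). For persistent $\varphi$ the literal statement is false (Proposition 1), and we prove an $O(\epsilon+\tau_m)$ bound instead.

These results use Assumptions 1 and 2, which spell out the boundedness and regularity on which [1] relies. They also use saturated estimates in the nonlinear term of the observer. Remark 1 removes that saturation when the initial attitude estimate is near its measured value.

Sections II and III recall the model and the controller. Section IV contains the proof, Section V the example, and Section VI the conclusion.

## II. System Dynamics

### A. Tracking Error and Reference Dynamics

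Let $\rho=(\rho_1,\rho_2)$ and $\xi=(\xi_1,\xi_2)$ be the translational and rotational tracking errors, and put $q=(\rho,\xi)\in\mathbb R^{12}$. The plant is the extended model [1, (20)]:

$$
\begin{aligned}
&\dot\rho_1=\rho_2, &&\dot\rho_2=-\tfrac{u_f}{m}R_3(\theta_1)+ge_z+\sigma_\rho-x_{c_3}, &&\dot\sigma_\rho=\varphi_\rho,\\
&\dot\xi_1=\xi_2, &&\dot\xi_2=f(\xi_2+\nu,\theta_1)+G(\theta_1)\tau+\varsigma_\xi, &&\dot\varsigma_\xi=\varphi_\xi,\\
&\dot x_{c_1}=x_{c_2}, &&\dot x_{c_2}=x_{c_3},\qquad \dot x_{c_3}=\sigma_{xc}, &&\dot\sigma_{xc}=\varphi_{xc}.
\end{aligned}\tag{1}
$$

Here $x_{c_1}$ is the reference position, $\sigma_\rho$ and $\varsigma_\xi$ are lumped disturbances, and $\varphi=(\varphi_\rho,\varphi_\xi,\varphi_{xc})$. The Euler angles $\theta_1$ equal the attitude command plus $\xi_1$, and $\nu$ is the controller's estimate of the rate of that command. The vector $R_3$ is the third column of the rotation matrix.

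We need only two facts about the nonlinear terms. The functions $R_3$, $f$, $G$, and $G^{-1}$ are smooth while roll and pitch lie in $(-\frac\pi2,\frac\pi2)$, and $f$ is quadratic in its first argument.

### B. Actuator Dynamics

The rotor speeds $\omega$ and their simulated copy $\hat\omega$ obey

$$
\tau_m\dot\omega=\omega_{\rm des}-\omega,\qquad \tau_m\dot{\hat\omega}=\omega_{\rm des}-\hat\omega. \tag{2}
$$

Thrust and torque are $(u_f,\tau)=bM\omega_s$, where $\omega_s$ is the entrywise square of $\omega$ and $M$ has rank four. With $\chi\in\mathbb R^{30}$ denoting the state of (1), the plant reads

$$
\dot\chi=A\chi+B\big[\bar f(\chi,\theta_1,\nu)+\bar G(\theta_1)\omega_s\big]+B'\varphi .
$$

The matrix $A$ consists of three integrator chains of lengths $(\varrho_1,\varrho_2,\varrho_3)=(3,3,4)$. The matrix $B$ feeds the equations for $\rho_2$ and $\xi_2$, the matrix $B'$ feeds the end of each chain, and $\bar f=(ge_z-x_{c_3},\,f(\xi_2+\nu,\theta_1))$.

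## III. Control Design

### A. State Feedback Control

Fix positive gains $\beta_1,\beta_2,\gamma_1,\gamma_2$, and let

$$
f_t=(f_x,f_y,f_z)=-\gamma_1\rho_1-\gamma_2\rho_2-\sigma_\rho+x_{c_3}.
$$

Where $f_z<g$, the identity

$$
-\tfrac{U}{m}R_3(\Theta)+ge_z=f_t
$$

defines a smooth thrust $U(\chi)>0$ and a smooth attitude command $\Theta(\chi)=(\phi_r,\theta_r,0)$. This is [1, (12)], with the sign of $f_y$ chosen so that the identity holds. The rate estimate, torque, and squared rotor speeds are

$$
\begin{aligned}
\nu(\chi)&=\tfrac{\partial\Theta}{\partial f_t}\big[-\gamma_1\rho_2+\gamma_2(\gamma_1\rho_1+\gamma_2\rho_2)+\sigma_{xc}\big],\\
T(\chi,\theta_1)&=G^{-1}(\theta_1)\big[-\beta_1\xi_1-\beta_2\xi_2-\varsigma_\xi-f(\xi_2+\nu(\chi),\theta_1)\big],\\
S(\chi,\theta_1)&=b^{-1}M^\dagger\,(U(\chi),T(\chi,\theta_1)).
\end{aligned}
$$

State feedback thus calls for the speeds $\omega^*(\chi)=\sqrt{S(\chi,\Theta(\chi)+\xi_1)}$, with the root taken entrywise. Substituting $\omega=\omega^*$ in (1) gives

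$$
\dot\rho=A_\rho\rho+(0,e_\theta),\qquad \dot\xi=A_\xi\xi, \tag{3}
$$

where $e_\theta=-\frac Um[R_3(\Theta+\xi_1)-R_3(\Theta)]$ and

$$
A_\rho=\begin{bmatrix}0&I\\-\gamma_1I&-\gamma_2I\end{bmatrix},\qquad
A_\xi=\begin{bmatrix}0&I\\-\beta_1I&-\beta_2I\end{bmatrix}.
$$

### B. Extended High-Gain Observer and Output Feedback Control

Let $\hat\chi_s$ be the estimate $\hat\chi$ saturated componentwise to a box. Output feedback uses

$$
\theta_1=\Theta(\hat\chi_s)+\xi_1,\qquad \nu=\nu(\hat\chi_s),\qquad \omega_{\rm des}=\sqrt{S(\hat\chi_s,\theta_1)_+},\tag{4}
$$

where $(\cdot)_+$ replaces negative entries by zero. The observer is

$$
\dot{\hat\chi}=A\hat\chi+B\big[\bar f(\hat\chi_s,\theta_1,\nu)+\bar G(\theta_1)\hat\omega_s\big]+HC(\chi-\hat\chi).\tag{5}
$$

Here $C\chi=(\rho_1,\xi_1,x_{c_1})$, and $\hat\omega_s$ is the entrywise square of $\hat\omega$. In chain $i$ the gains in $H$ are $\alpha^i_j/\epsilon^j$, where the $\alpha^i_j$ are the coefficients of a monic Hurwitz polynomial.

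Scale the $j$-th error of chain $i$ as $\eta^i_j=(\chi^i_j-\hat\chi^i_j)/\epsilon^{\varrho_i-j}$. Subtracting (5) from (1) yields

$$
\epsilon\dot\eta=F\eta+B\big[\Delta\bar f+\bar G(\theta_1)(\omega_s-\hat\omega_s)\big]+\epsilon B'\varphi, \tag{6}
$$

where $\Delta\bar f=\bar f(\chi,\theta_1,\nu)-\bar f(\hat\chi_s,\theta_1,\nu)$. The matrix $F$ is block diagonal, Hurwitz, and independent of $\epsilon$.

## IV. Stability Analysis

Let $P_\rho$, $P_\xi$, and $P$ solve the Lyapunov equations of $A_\rho$, $A_\xi$, and $F$ with right-hand side $-I$. Let $p_\rho$, $p_\xi$, and $p$ be their largest eigenvalues. Write $\|x\|_P=\sqrt{x^\top Px}$, and let $D^+$ denote the right derivative. If $\dot x=Fx+h$, then

$$
D^+\|x\|_P\le-\frac{\|x\|_P}{2p}+\|h\|_P .\tag{7}
$$

For $x\neq0$ this follows from $\frac{d}{dt}\|x\|_P^2=-\|x\|^2+2x^\top Ph$, and for $x=0$ it is an equality. The same inequality holds for the other two matrices.

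### A. Restricting Domain of Operation

Fix $\delta\in(0,\frac\pi2)$ and $L_e>0$. As in [1], take

$$
0<c_\xi<\frac{(\beta_1+1)\delta^2}{2\beta_2},\qquad c_\rho=p_\rho(2L_e\delta p_\rho)^2 .
$$

The domain of operation is $\Omega_q=\{\|\rho\|_{P_\rho}^2\le c_\rho,\ \|\xi\|_{P_\xi}^2\le c_\xi\}$. It is the unit ball of the norm

$$
N(q)=\max\{N_\rho,N_\xi\},\qquad N_\rho=\frac{\|\rho\|_{P_\rho}}{\sqrt{c_\rho}},\qquad N_\xi=\frac{\|\xi\|_{P_\xi}}{\sqrt{c_\xi}}.
$$

Solving for $P_\xi$ gives

$$
\|\xi\|_{P_\xi}^2=\frac{\beta_1+1}{2\beta_2}\|\xi_1\|^2+\frac{\beta_1\|\xi_2\|^2+\|\beta_2\xi_1+\xi_2\|^2}{2\beta_1\beta_2},
$$

and therefore

$$
\|\xi_1\|\le\kappa\delta N_\xi,\qquad \kappa:=\sqrt{\frac{2\beta_2c_\xi}{(\beta_1+1)\delta^2}}<1. \tag{8}
$$

The sets and constants in the next two assumptions are independent of $\epsilon$ and $\tau_m$.

**Assumption 1 (Properties of Disturbances).** The function $\varphi$ is continuous. For as long as $q$ stays in $\Omega_q$, the state $\chi$ stays in a compact set $\mathcal K\subset\{q\in\Omega_q\}$, and

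$$
\|\varphi\|+\|\sigma_{xc}\|\le \ell\|q\|+d(t)
$$

for a constant $\ell$ and a continuous function $d$ with $0\le d\le\bar d$.

**Assumption 2 (Regularity of the Control).** The set $\mathcal K$ lies in the saturation box. On $\mathcal K$ the entries of $S(\chi,\Theta(\chi)+\xi_1)$ are positive and $\|e_\theta\|\le L_e\|\xi_1\|$. The set $\mathcal K$ and the saturated estimates lie in a compact set $\mathcal B$, for instance the box itself, on which $f_z<g$ and $|\phi_r|,|\theta_r|\le\frac\pi2-\delta$.

The boundedness hypotheses of [1] correspond to $\ell=0$ and constant $d$. Assumption 2 says that the control law can be evaluated and realized by the rotors, and it includes the attitude restriction of [1].

As in [1], the bound on $\varphi$ is a hypothesis on the model (1). It is a real restriction, because $\varsigma_\xi$ contains the second derivative of the attitude command. We do not derive it from the rigid-body equations.

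Fix a compact set $\mathcal I$ of initial values $(\chi,\hat\chi,\omega,\hat\omega)$ on which $q$ is interior to $\Omega_q$. Let $\epsilon,\tau_m\le1$, and put

$$
w=\|\omega-\omega^*(\chi)\|,\qquad v=\|\omega-\hat\omega\|,\qquad y=\|\eta\|_P,\qquad \bar y=\frac{y}{1+y}.
$$

The three lemmas below concern solutions from $\mathcal I$, for as long as $q$ stays in $\Omega_q$. In them $L$ is a constant independent of $\epsilon$ and $\tau_m$, which we enlarge finitely many times and then fix.

**Lemma 1 (Bounds on the Domain of Operation).** *The signals $\omega$ and $\hat\omega$ are bounded uniformly in $\epsilon$ and $\tau_m$, and $\|\omega_{\rm des}-\omega^*\|\le L\bar y$. Moreover, $\dot q$ differs from the right-hand side of (3) by a vector $\Delta$ with $N(\Delta)\le L(w+\bar y)$.*

*Proof.* By (8) and Assumption 2, the roll and pitch in $\theta_1$ are at most $\frac\pi2-(1-\kappa)\delta$ in magnitude. Hence $\theta_1,\nu,f,G$, and $S$ are smooth functions of $(\chi,\hat\chi_s)$ near the compact set $\mathcal K\times\mathcal B$, so they are bounded and Lipschitz on it. In particular $\omega_{\rm des}$ is bounded, and by (2) so are $\omega$ and $\hat\omega$.

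Since $\chi$ lies in the box, saturation does not increase any component of the estimation error. Thus

$$
\|\chi-\hat\chi_s\|\le\min\{\|\eta\|,\operatorname{diam}\mathcal B\}\le L\bar y .
$$

The bound on $\omega_{\rm des}-\omega^*$ now follows from $|\sqrt{r_+}-\sqrt{r'}|\le|r-r'|/\sqrt{r'}$, valid for $r'>0$. Finally, $\dot q$ is a Lipschitz function of $(\chi,\hat\chi_s,\omega)$ whose value at $(\chi,\chi,\omega^*)$ is the right-hand side of (3). ∎

### B. Decay of the Tracking Error

**Lemma 2 (Decay of the Gauge).** *With $\lambda=\frac14\min\{1/p_\xi,\ (1-\kappa)/p_\rho\}$,*

$$
D^+N\le-2\lambda N+L(w+\bar y).\tag{9}
$$

*Proof.* By (8) and the definition of $c_\rho$,

$$
\frac{\|(0,e_\theta)\|_{P_\rho}}{\sqrt{c_\rho}}\le\frac{\sqrt{p_\rho}\,L_e\kappa\delta N_\xi}{\sqrt{c_\rho}}=\frac{\kappa N_\xi}{2p_\rho}.
$$

So (7) gives

$$
D^+N_\xi\le-\frac{N_\xi}{2p_\xi}+N(\Delta),\qquad D^+N_\rho\le-\frac{N_\rho-\kappa N_\xi}{2p_\rho}+N(\Delta).
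$$

The right derivative of a maximum is that of a term attaining it. If that term is $N_\xi$, use the first inequality. If it is $N_\rho$, use the second with $N_\rho-\kappa N_\xi\ge(1-\kappa)N$. ∎

### C. Decay of Observer and Actuator Errors

**Lemma 3 (Fast Errors).** *Let $a=1/(4p)$. For $\epsilon\le a/L$,*

$$
\begin{aligned}
\tau_mD^+w&\le-w+L\bar y+\tau_mL(N+w+\bar y+d),\\
\epsilon D^+\ln(1+y)&\le-a\bar y+Lv+\epsilon L(N+d),\\
\tau_m\dot v&=-v.
\end{aligned}\tag{10}
$$

*Proof.* By (2),

$$
\tau_m\tfrac{d}{dt}(\omega-\omega^*)=-(\omega-\omega^*)+(\omega_{\rm des}-\omega^*)-\tau_m\dot\omega^* .
$$

The function $\omega^*$ is smooth near $\mathcal K$ and depends only on $q,\sigma_\rho,\varsigma_\xi,x_{c_3},\sigma_{xc}$. Hence $\|\dot\omega^*\|$ is at most a constant times $\|\dot q\|+\|\varphi\|+\|\sigma_{xc}\|$. By Lemma 1 and Assumption 1 it is at most $L(N+w+\bar y+d)$, which proves the first line.

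The term $\Delta\bar f$ involves only the errors in $\xi_2$ and $x_{c_3}$, each of which is at most $\epsilon\|\eta\|$. Therefore

$$
\|B\Delta\bar f\|_P\le\epsilon Ly\le ay. \tag{11}
$$

Also $\|\omega_s-\hat\omega_s\|\le Lv$, because the speeds are bounded. Applying (7) to (6) gives $\epsilon D^+y\le-ay+Lv+\epsilon L(N+d)$, and division by $1+y$ proves the second line.

The third line follows by subtracting the two equations in (2). ∎

### D. Stability Under Output Feedback

**Theorem 1 (Stability Under Output Feedback).** *Let Assumptions 1 and 2 hold, and let $\mathcal I$ be any compact set of initial values with $q(0)$ interior to $\Omega_q$. There are $\mu^*,K>0$ such that the following holds whenever $\mu:=\max\{\epsilon,\tau_m\}\le\mu^*$. Every solution of (1), (2), (4), (5) from $\mathcal I$ exists for all $t\ge0$, keeps $q$ in the interior of $\Omega_q$, and satisfies*

$$
N(q(t))\le e^{-\lambda t}+\mu K\int_0^te^{-\lambda(t-s)}d(s)\,ds. \tag{12}
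$$

*In particular:*

*(i) $q$ converges exponentially to the set $\{N\le\mu K\bar d/\lambda\}$.*

*(ii) If $d\equiv0$, or if $\varphi\equiv0$, then $q$ converges exponentially to the origin. Moreover, the full error $Z=(q,\ \omega-\omega^*,\ \eta,\ \omega-\hat\omega)$ satisfies $\|Z(t)\|\le K'e^{-\lambda t}\|Z(0)\|$, where $K'$ may depend on $\epsilon$ and $\tau_m$.*

*Proof.* Take

$$
W=N+k_1\tau_mw+k_2\,\epsilon\ln(1+y)+k_3\tau_mv,
$$

with $k_1=L+2\lambda$, $k_2=(L+k_1L+4\lambda)/a$, and $k_3=k_2L+2\lambda$. Put $E=N+w+2\bar y+v$ and $K=L(k_1+k_2)$. Adding (9) and (10) with these weights gives

$$
D^+W\le-2\lambda E+\mu K(E+d). \tag{13}
$$

On $\mathcal I$ we have $\max N<1$ and $y=O(\epsilon^{-3})$, and $\epsilon\ln(1/\epsilon)\to0$. So we can choose $\mu^*\le\min\{1,a/L\}$ such that, for $\mu\le\mu^*$,

$$
W(0)<1,\qquad \mu k_i\le1\ \ (i=1,2,3),\qquad \mu K\le\lambda,\qquad \mu K\bar d<\lambda .
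$$

While $W\le1$, we have $q\in\Omega_q$, so (13) applies. The logarithmic term of $W$ is then at most $\min\{1,y\}\le2\bar y$, so $W\le E$. Hence

$$
D^+W\le-\lambda W+\mu Kd .
$$

Since $W$ is locally Lipschitz in $t$, integration gives

$$
W(t)\le e^{-\lambda t}W(0)+\mu K\int_0^te^{-\lambda(t-s)}d(s)\,ds\le\max\Big\{W(0),\frac{\mu K\bar d}{\lambda}\Big\}<1 .
$$

Thus $W$ never reaches $1$. The state remains in a compact set on which the closed loop is nonsingular, so the solution is global. As $N\le W$, this proves (12) and (i).

If $\varphi\equiv0$, then $\dot x_{c_3}=\sigma_{xc}$ is constant. It is zero because $x_{c_3}$ is bounded, so we may take $d\equiv0$. When $d\equiv0$ we have $W(t)\le e^{-\lambda t}W(0)$. On $\{W\le1\}$, convexity of the exponential gives

$$
y\le e^{W/(k_2\epsilon)}-1\le\big(e^{1/(k_2\epsilon)}-1\big)W .
$$

Together with $\ln(1+y)\le y$, this shows that $W$ lies between two positive multiples of $\|Z\|$, which proves (ii). ∎

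The reduced loop [1, (41)] consists of (2), equation (6) without $\varphi$, and $\dot q=\operatorname{diag}(A_\rho,A_\xi)q+\Delta$. Its perturbation $\Delta$ is caused by estimation error alone, that is, $\|\Delta\|\le L\|\chi-\hat\chi_s\|$.

**Corollary 1 (The Reduced Loop).** *Under Assumptions 1 and 2, for small $\epsilon$ and $\tau_m$, the error $(q,\eta,\omega-\hat\omega)$ of the reduced loop converges exponentially to the origin from $\mathcal I$.*

*Proof.* Inequalities (9) and (10) hold for this loop with $w$ and $d$ replaced by zero. The proof of Theorem 1 then applies with the term in $w$ omitted. ∎

**Remark 1 (Peaking Inside the Observer).** In [1] the observer is written with $\hat\chi$ rather than $\hat\chi_s$ in $\bar f$, and a Lipschitz bound is applied to $\Delta\bar f$. Since $f$ is quadratic, that bound is not automatic during peaking. Our results hold for the unsaturated observer as well, provided $\|\xi_1(0)-\hat\xi_1(0)\|$ is below a positive constant independent of $\epsilon$ and $\tau_m$. This can be arranged because $\xi_1$ is measured.

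Only the bound $\|B\Delta\bar f\|_P\le ay$ in (11) needs checking. Let $y_2$ be the $P$-norm of the rotational block of $\eta$. Then

$$
\|B\Delta\bar f\|_P\le L(\epsilon y+\epsilon^2y_2^2),\qquad \epsilon D^+y_2\le-(2a-\epsilon L-L\epsilon^2y_2)\,y_2+L .
$$

For small $\epsilon$ the last expression is negative at the level $L\epsilon^2y_2=a/2$. The solution starts below this level, since $\epsilon^2y_2(0)\le L\|\xi_1(0)-\hat\xi_1(0)\|+O(\epsilon)$, and so it stays below. Hence $\|B\Delta\bar f\|_P\le(\epsilon L+a/2)y\le ay$ for small $\epsilon$. We make no claim about the unsaturated observer with arbitrary initial estimates.

## V. Example

We now show that the residual term in (12) cannot be dropped. The example uses a sinusoidal disturbance, as does the simulation in [1].

Consider a symmetric quadrotor, for which equal rotor speeds produce no torque. Let the reference rest at the origin, and let $\varsigma_\xi=0$ and $\sigma_\rho=\sigma_0\sin(t)\,e_z$.

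Take $L_e=4g$, which is admissible wherever $U\le2mg$. The set $\Omega_q$ shrinks to the origin with $\delta$, and the control is regular at hover. So Assumptions 1 and 2 hold for small $\delta$ and $\sigma_0>0$, with $\mathcal B$ a small saturation box containing $\mathcal K$ in its interior.

**Proposition 1 (Persistent Disturbances).** *In this example, start from $\chi(0)=\hat\chi(0)=0$ with $\omega(0)=\hat\omega(0)$ at the hover speeds. For all sufficiently small $\epsilon,\tau_m>0$, the error $q(t)$ does not converge to zero.*

*Proof.* By symmetry the motion is vertical and the rotor speeds remain equal. Let $z$ be the vertical component of $\rho_1$. Put $u=u_f/m$, $h=\sqrt u$, and $u_d=U(\hat\chi_s)/m$. Equations (1) and (2) give

$$
\ddot z=g-u+\sigma_0\sin t,\qquad u_d=(h+\tau_m\dot h)^2=u+\tau_m\dot u+\tau_m^2\dot h^2. \tag{14}
$$

Suppose $q\to0$, and write $\langle\cdot\rangle$ for the time average over $[0,\infty)$.

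Here (6) is a stable linear system driven by $\epsilon\sigma_0\cos t$. The estimation error is therefore a sinusoid of amplitude $O(\epsilon)$ plus a decaying term. So the saturation is eventually inactive. From then on $u_d-g$ is a sinusoid plus a term tending to zero, and $\langle u_d\rangle=g$.

Since $\dot z$ and $u$ are bounded, $\langle u\rangle=g$ and $\langle\dot u\rangle=0$. The second identity in (14) then forces $\langle\dot h^2\rangle=0$. As $\dot u=2h\dot h$, integration by parts and the Cauchy–Schwarz inequality give

$$
\langle u\sin t\rangle=\langle\dot u\cos t\rangle=0 .
$$

On the other hand, $\langle\ddot z\sin t\rangle=-\langle\dot z\cos t\rangle=0$. The first identity in (14) then gives $\langle u\sin t\rangle=\sigma_0/2$, a contradiction. ∎

Some restriction on $\tau_m$ is also necessary. With $\sigma_0=0$ and exact estimates, the vertical loop linearized at hover has characteristic polynomial $\tau_ms^3+s^2+\gamma_2s+\gamma_1$. It is unstable when $\tau_m\gamma_1>\gamma_2$, whatever the value of $\epsilon$.

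## VI. Conclusion and Future Directions

Under Assumptions 1 and 2, and for small $\epsilon$ and $\tau_m$, the stability of the design in [1] follows from one linear differential inequality. The gauge of $\Omega_q$ accounts for the cascade, and the term $\epsilon\ln(1+y)$ accounts for peaking. Convergence is exact when the disturbance derivatives vanish, and holds up to $O(\epsilon+\tau_m)$ otherwise.

A natural next step is to analyze the rigid-body equations directly, so that no bound on the derivative of $\varsigma_\xi$ has to be assumed.

## References

[1] C. J. Boss, V. Srivastava, and H. K. Khalil, "Robust tracking of an unknown trajectory with a multi-rotor UAV: A high-gain observer approach," arXiv:2003.06390, 2020.

[2] C. J. Boss and V. Srivastava, "A high-gain observer approach to robust trajectory estimation and tracking for a multi-rotor UAV," arXiv:2103.13429, 2021.

[3] F. Esfandiari and H. K. Khalil, "Output feedback stabilization of fully linearizable systems," *Int. J. Control*, vol. 56, pp. 1007–1037, 1992.

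[4] A. N. Atassi and H. K. Khalil, "A separation principle for the stabilization of a class of nonlinear systems," *IEEE Trans. Automat. Control*, vol. 44, pp. 1672–1687, 1999.

[5] L. B. Freidovich and H. K. Khalil, "Performance recovery of feedback-linearization-based designs," *IEEE Trans. Automat. Control*, vol. 53, pp. 2324–2334, 2008.

[6] R. W. Aldhaheri and H. K. Khalil, "Effect of unmodeled actuator dynamics on output feedback stabilization of nonlinear systems," *Automatica*, vol. 32, pp. 1323–1327, 1996.

[7] M.-Q. Le, Y. Tan, J. Yang, J. Monty, and Y. Pu, "Input-constrained active disturbance rejection control for AUVs," arXiv:2610.17498, 2026.

[8] A. Teel and L. Praly, "Global stabilizability and observability imply semi-global stabilizability by output feedback," *Systems Control Lett.*, vol. 22, pp. 313–325, 1994.

[9] A. Teel and L. Praly, "Tools for semiglobal stabilization by partial state and output feedback," *SIAM J. Control Optim.*, vol. 33, pp. 1443–1488, 1995.

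[10] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, pp. 1747–1767, 1999.

[11] Z.-P. Jiang, I. M. Y. Mareels, and Y. Wang, "A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems," *Automatica*, vol. 32, pp. 1211–1215, 1996.
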